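# Sharp Adaptive Estimation of the Transition Density of a Hidden Markov Chain

Claude

*Autonomous unpublished manuscript*

**Abstract**

A stationary Markov chain is observed with an additive noise whose Fourier transform decays like $|w|^{-\alpha}$. Earlier work gives rates of convergence for estimators of its transition density. We find the exact asymptotic constant of the minimax $L^2$ risk over Sobolev balls of any order $\sigma>1$, and we construct one estimator which attains it knowing only the noise law. The constant is governed by a local Fisher information, defined from the law of two consecutive hidden states given all the other observations. It is never larger than the constant for independent noisy transitions, and it can be smaller by an arbitrarily large factor.

## 1 Introduction.

Let $(X_i)_{i\in\mathbb Z}$ be a real stationary Markov chain with transition density $\pi$ and stationary density $f$. We observe
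$$Y_i=X_i+\varepsilon_i,\qquad 1\le i\le n,$$
where the $\varepsilon_i$ are i.i.d., independent of the chain, with known density $k$. The problem is to estimate $\pi$ on $Q=I^2$, where $I=[0,1]$. We write $\mathbf X_i=(X_i,X_{i+1})$ and $\mathbf Y_i=(Y_i,Y_{i+1})$.

### 1.1 The inverse problem and the known rates.

The pair $\mathbf X_0$ has density $F(x,y)=f(x)\pi(x,y)$. The pair $\mathbf Y_0$ has density $KF$, where $K$ is convolution with $k\otimes k$. Clémençon (2003, Theorem 15) inverts $K$ by wavelet-vaguelette thresholding and divides by an estimate of $f$. For a geometrically regular chain with Sobolev smoothness $\sigma>1$, he bounds the squared $L^2$ risk by $C(\log n/n)^\gamma$, where
$$\gamma=\frac{2\sigma}{2\sigma+D},\qquad D=4\alpha+2 .$$
His thresholds depend on drift and minorization constants of the chain. He also states a lower bound of order $n^{-\gamma}$.

Lacour (2008a) removes the logarithm by model selection. Lacour (2008b) obtains the rate $n^{-\gamma}$ by a least squares method which needs no smoothness of $f$. These two papers allow polynomial $\beta$-mixing, of order greater than 6 and 8 respectively. All these procedures use sums of functions of the pairs $\mathbf Y_i$, and none of these papers identifies the constant in the minimax risk.

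### 1.2 Diagonalization. Exact constants.

In a Gaussian sequence model, the minimax risk over an ellipsoid is asymptotically attained by an explicit linear filter (Pinsker (1980)). This theory has been extended to local minimax bounds by Golubev (1991), to adaptation in diagonal inverse problems by Cavalier & Tsybakov (2002), and to conditional densities with independent, noiseless data by Efromovich (2007).

Since the Fourier transform diagonalizes $K$, one can apply Pinsker's filter to the quotient estimator. This leads to a constant involving
$$V_0(\pi)=\int_Q \frac{KF(x,y)}{f(x)^2}\,dx\,dy .$$
We shall see that this is the wrong answer in general. For finite state spaces with known emissions, an estimator based on pairs can be made efficient by a Newton step on the full likelihood (Mattila, Rojas, Krishnamurthy & Wahlberg (2017)). To our knowledge, the corresponding efficiency problem for a nonparametric transition density has not been solved.

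### 1.3 Stratified deconvolution and the local information.

The observations before and after a pair carry information on its hidden position, and they do not involve its noise. The following quantity measures their value.

**Definition 1** *Suppose $\pi>0$ on $Q$. Let $\mathcal G$ be a sub-$\sigma$-field of $\sigma(X_i,Y_i:i\ne0,1)$, and let $g_{\mathcal G}$ be the conditional density of $\mathbf X_0$ given $\mathcal G$. Set*
$$\mathcal I_{\mathcal G}(z)=\frac1{\pi(z)^2}\,E\left[\frac{g_{\mathcal G}(z)^2}{Kg_{\mathcal G}(z)}\right],\qquad z\in Q .$$
*With $\mathcal Y=\sigma(Y_i:i\neq0,1)$, the local information is $\mathcal I=\mathcal I_{\mathcal Y}$, and*
$$V(\pi)=\int_Q\frac{dz}{\mathcal I(z)} .$$

Throughout, $0/0=0$ and $c/0=\infty$ for $c>0$. The trivial $\sigma$-field gives $V_0$ in place of $V$.

We prove that the minimax constant is Pinsker's constant computed with $V$. To attain it, we sort the pairs into strata according to the neighbouring observations, deconvolve each stratum, and combine the results with optimal weights. To show that it cannot be improved, we bound the Fisher information of the entire trajectory.

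This replaces the bound $C(\log n/n)^\gamma$ of Clémençon's theorem, and the bound $Cn^{-\gamma}$ of Lacour, by an asymptotic equivalent. The results concern $L^2$ loss and Sobolev balls. We make no claim about the other losses and Besov balls considered by Clémençon.

### 1.4 Contents.

Subsections 2.1 and 2.2 set up the model and the deconvolution kernels. The estimator is defined in 2.3. The lower bound, the upper bound and the resulting global minimax constant are stated in 2.4. Section 3 contains the proofs.

## 2 Application of stratified deconvolution to sharp estimation of the transition density.

We write $\|\cdot\|$ for the norm of $L^2(Q)$ or $L^2(I)$, and $\|\cdot\|_p$ for $L^p$ norms on the whole space. The Fourier transform is $\hat u(w)=\int e^{-iw\cdot x}u(x)dx$, and $\mathfrak m$ is the multiple of Lebesgue measure for which $\int|\hat u|^2d\mathfrak m=\|u\|_2^2$.

### 2.1 Statistical model.

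**Assumptions on the noise.** The first condition is assumed throughout. The second is used only for lower bounds.

**(K1)** $k$ is bounded, $\hat k$ has no zero, and $w^\alpha\hat k(w)\to\kappa\in\mathbb C\setminus\{0\}$ as $w\to+\infty$.

**(K2)** For some integer $r>\alpha$, $k$ is of class $C^r$ off the origin, and $\int_{|t|>\delta}(k^{(j)})^2/k<\infty$ for all $\delta>0$ and $j\le r$.

Condition (K1) is Clémençon's assumption, with a complex constant allowed. It gives $|\hat k(w)|\asymp(1+|w|)^{-\alpha}$. Since $k\in L^2$, it also forces $\alpha>1/2$.

**Smoothness constraints.** The squared norm of $H^\sigma(\mathbb R^d)$ is $\int(1+|w|^2)^\sigma|\hat u|^2d\mathfrak m$. For a function on $I$ or $Q$, $\|u\|_\sigma$ is the least norm of an extension to the whole space. It is a Hilbert norm. For $\sigma>1$, the spaces $H^\sigma(I)$ and $H^\sigma(Q)$ are algebras, compactly embedded in the continuous functions.

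Let $\Pi$ be the transition kernel and $\mu$ the stationary law. Put
$$\beta(t)=\int\|\Pi^t(x,\cdot)-\mu\|_{\rm var}\,\mu(dx),$$
which is twice the usual $\beta$-mixing coefficient.

**Definition 2** *For $\sigma>1$, $\mathcal P=\mathcal P(\sigma,R,M)$ is the set of stationary chains such that $\|\pi\|_\sigma\le R$, $f\ge1/M$ on $I$, $\sum_{t\ge0}\beta(t)\le M$, and*
$$\int_{\mathbb R} f(t)\|\pi(t,\cdot)\|_\sigma\,dt\le M,\qquad\int_{\mathbb R}\|\pi(\cdot,t)\|_\sigma\,dt\le M. \tag{1}$$
*The neighbourhood $\mathcal P_\eta(\pi_0)$ consists of the chains of $\mathcal P$ with $\|F-F_0\|_1\le\eta$.*

**Definition 3** *A chain belonging to some class $\mathcal P$ is called regular if $\pi$ is positive and $C^\infty$ on $Q$ and if, for every integer $r$,*
$$\int f(t)\frac{\|\pi(t,\cdot)\|^2_{C^r(I)}}{\inf_I\pi(t,\cdot)}\,dt+\int\frac{\|\pi(\cdot,t)\|^2_{C^r(I)}}{\inf_I\pi(\cdot,t)}\,dt<\infty. \tag{2}$$

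For a regular chain, $f$ is $C^\infty$ on $I$.

**Example 4** *The exponential law, the Laplace law and the Gamma laws with shape at least 1 satisfy (K1) and (K2). Stationary Gaussian autoregressions of order one are regular. So are all chains with state space $I$ and a positive smooth transition density.*

**Strata.** Fix an integer $m\ge0$. For $y\in[-m,m)$, let $[y]$ be the dyadic interval of length $2^{-m}$ containing $y$. For other $y$, let $[y]$ be one extra symbol. Put
$$S_i^-=([Y_{i-m}],\dots,[Y_{i-1}]),\qquad S_i^+=([Y_{i+1}],\dots,[Y_{i+m}]),\qquad S_i=(S_i^-,S_{i+1}^+).$$
We call $S_i$ the stratum of $\mathbf Y_i$. It does not involve $\varepsilon_i$ or $\varepsilon_{i+1}$. For $m=0$ there is a single stratum. The finite $\sigma$-fields $\mathcal S_m=\sigma(S_0)$ increase with $m$ and generate $\mathcal Y$.

For $s=(s^-,s^+)$, let $F_s$ be the density of $P(\mathbf X_0\in\cdot\,,S_0=s)$, and let $f_s^\pm$ be the density of $P(X_0\in\cdot\,,S_0^\pm=s^\pm)$. The Markov property gives, on $Q$,
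$$F_s=d_s\pi,\qquad d_s(x,y)=\frac{f_s^-(x)f_s^+(y)}{f(y)},\qquad\sum_sd_s(x,y)=f(x),\qquad \mathcal I_{\mathcal S_m}=\sum_s\frac{d_s^2}{KF_s}. \tag{3}$$
Moreover,
$$f_s^-=\int f(t)P(S_0^-=s^-|X_{-1}=t)\,\pi(t,\cdot)\,dt,\qquad \frac{f_s^+}{f}=\int P(S_0^+=s^+|X_1=t)\,\pi(\cdot,t)\,dt .$$
By (1), the functions $f$, $f_s^\pm$, $d_s$ and $F_s$ are therefore bounded in $\|\cdot\|_\sigma$, uniformly over $\mathcal P$.

**Proposition 5** *Let $\pi\in\mathcal P$ be positive on $Q$.*

*(i) $V(\pi)\le V_0(\pi)$, with equality if the $X_i$ are independent.*

*(ii) If the state space is $I$ and $k>0$ on $[-1,1]$, equality holds only if the $X_i$ are independent.*

*(iii) For Laplace noise, $V_0/V$ is unbounded over regular chains.*

### 2.2 Inversion of the convolution operator $K$.

Smoothness is assumed only on $Q$, so we use kernels which point into $Q$. There is a continuous, rapidly decreasing function on $[1,\infty)$ with integral 1 and all higher moments zero (Stein (1970), Chapter VI, §3.2). Its multiplicative convolution with a smooth probability density supported in $(1,2)$ is a real Schwartz function $\varphi$, supported in $[0,\infty)$, with the same moments.

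For $W\ge1$, put $\varphi_W^\pm(t)=W\varphi(\pm Wt)$, and define the deconvolution kernels $\xi_W^\pm$, as in Stefanski & Carroll (1990), by
$$\hat\xi_W^\pm(w)=\hat\varphi(\pm w/W)/\hat k(-w).$$
Then
$$E\,\xi_W^\pm(t+\varepsilon_0)=\varphi^\pm_W(t),\qquad\|\xi_W^\pm\|_2\le CW^{\alpha+1/2},\qquad\|\hat\xi_W^\pm\|_\infty\le CW^\alpha. \tag{4}$$
For $x\in I$, let $\xi_{W,x}=\xi_W^\pm(\cdot-x)$, with the sign $+$ if $x\le1/2$ and $-$ otherwise. For $z=(x,y)\in Q$, let $\xi_{W,z}=\xi_{W,x}\otimes\xi_{W,y}$. Thus $\xi_{W,z}=\xi^{\mathbf e}_W(\cdot-z)$ when $z$ lies in the quarter $Q_{\mathbf e}$ of $Q$ with signs $\mathbf e\in\{+,-\}^2$.

On a segment of the sample, the *estimates at frequency $W$* are
$$\tilde F_s(z)=\operatorname{ave}_i1_{\{S_i=s\}}\xi_{W,z}(\mathbf Y_i),\qquad\tilde f_s^\pm(x)=\operatorname{ave}_i1_{\{S_i^\pm=s^\pm\}}\xi_{W,x}(Y_i).$$
Each average runs over the indices for which all the observations involved lie in the segment. Without the indicators, we obtain $\tilde F$ and $\tilde f$.

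### 2.3 Two algorithms for adaptive estimation of the transition density.

Put
$$\ell=\lfloor n/\log^3n\rfloor,\qquad J=2\lceil\log^2n\rceil+1,\qquad L=\log\log n .$$
For large $n$, cut from the sample $2J+1$ short segments of length $\ell$, numbered $0,\dots,2J$, and one long segment of length $n-2(2J+1)\ell\sim n$. Leave $\ell$ unused observations between consecutive segments. Let ${\rm cl}_c$ denote truncation to $[0,c]$.

#### 2.3.1 Construction of the candidates.

Fix functions $\omega_1,\omega_2,\ldots\in C_c^\infty((0,1)^2)$ with values in $[0,1]$, converging to 1 in $L^2(Q)$. A *tuning* $\tau$ consists of:

- integers $m\ge0$ and $T\ge1$;
- for each stratum $s$, a nonnegative dyadic step function $a_s$ on $Q$ with rational values;
- a window $\omega$ among the $\omega_j$;
- a function $b(v)=1_{\{|v|>\delta\}}\min(1,|v|^\varsigma)$ on $\mathbb R^2$, with rational $\delta\in(0,1)$ and $\varsigma>0$.

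There are countably many tunings, and we enumerate them once and for all. Let $B_W$ be the Fourier multiplier $b(\cdot/W)$.

**Algorithm 6** *The input is a tuning $\tau$ and an integer $W\ge1$.*

[1] *On segment 0, compute $\tilde f_s^\pm$ and $\tilde f$ at frequency $W\log n$. Set*
$$\tilde d_s(x,y)=\frac{{\rm cl}_L(\tilde f_s^-(x))\,{\rm cl}_L(\tilde f_s^+(y))}{\max(\tilde f(y),1/L)},\qquad\tilde c_s=\frac{a_s}{\max(1,\sum_{s'}a_{s'}\tilde d_{s'})}.$$

[2] *On the long segment, compute $\tilde F_s$ at frequency $TW$. Set $\tilde\pi=\sum_s\tilde c_s\tilde F_s$.*

[3] *Return $q_{\tau,W}={\rm cl}_{\log n}\big(\tilde\pi-B_W(\omega\tilde\pi)\big)$ on $Q$. Return 0 if the segments are too short for this value of $m$.*

#### 2.3.2 Selection of a candidate.

The candidates are the $q_{\tau,W}$ with $\tau$ among the first $\lceil\log n\rceil$ tunings and $1\le W\le n$. In the next algorithm, $W$ and $W'$ range over $\{1,\dots,n\}$ and need not be the frequencies used to build $q$ and $q'$. Put ${\rm pen}(W)=W^{D-1}/n$.

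**Algorithm 7** [1] *For $1\le j\le J$, compute $\tilde F$ on segment $j$ and $\tilde f$ on segment $J+j$, both at frequency $W\log n$. Set $Z^j_W(x,y)=\tilde F(x,y)/\max(\tilde f(x),1/L)$.*

[2] *For candidates $q,q'$, let $\Delta_W(q,q')$ be the median over $j$ of $\|q-Z_W^j\|^2-\|q'-Z_W^j\|^2$.*

[3] *Let $(\hat\pi_n,\hat W)$ minimize*
$${\rm crit}(q,W)={\rm pen}(W)+\max_{q',W'}\{\Delta_{W\vee W'}(q,q')-{\rm pen}(W')\}.$$

#### 2.3.3 Insights.

By (3), each stratum determines $\pi$ up to the factor $d_s$. This factor is made of functions of one variable, which can be estimated faster than $\pi$. The strata thus give several nearly uncorrelated measurements of the same function. The best weights are proportional to $d_s/KF_s$, and they produce the information $\mathcal I_{\mathcal S_m}$. This weighting is analogous to the optimal instruments of Chamberlain (1987).

Step [3] of Algorithm 6 is Pinsker's filter, modified to leave low frequencies untouched. Algorithm 7 combines pairwise comparisons in the manner of Goldenshluger & Lepski (2011) with the median device of Nemirovski & Yudin (1983). The construction is meant to prove attainability and is not designed for small samples.

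### 2.4 Optimality of the proposal. Exact asymptotics of minimax risks.

Let $\Lambda(dv)=|\kappa|^{-4}|v_1v_2|^{2\alpha}\,\mathfrak m(dv)$. The disc of radius $t$ centred at the origin has measure $\Lambda_1t^D$, where
$$\Lambda_1=\frac{\Gamma(\alpha+\frac12)^2}{4\,\Gamma(\frac12)^4\,|\kappa|^4\,\Gamma(2\alpha+2)} .$$
The constant is
$$\mathcal C(\pi)=\left(\frac{D+2\sigma}{D}\,\big(R^2-\|\pi\|_\sigma^2\big)\right)^{1-\gamma}\left(\frac{\sigma\Lambda_1}{D+\sigma}\,V(\pi)\right)^{\gamma}. \tag{5}$$

#### 2.4.1 Lower bounds results.

**Theorem 8** *Assume (K1) and (K2). Let $\sigma>1$ and let $\pi_0$ be regular, with $\|\pi_0\|_\sigma<R$. For all sufficiently large $M$ and every $\eta>0$,*
$$\liminf_{n\to\infty}\;n^\gamma\inf_{\check\pi_n}\sup_{\pi\in\mathcal P_\eta(\pi_0)}E_\pi\|\check\pi_n-\pi\|^2\ \ge\ \mathcal C(\pi_0).$$
*The infimum is over all estimators based on $Y_1,\dots,Y_n$.*

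**Remark 9** *If one observes instead $n$ independent copies of $\mathbf Y_0$, the lower bound holds with $V_0$ in place of $V$; see the end of the proof. Whenever $V<V_0$, the next theorem therefore shows that one trajectory of length $n$ is strictly more informative than $n$ independent noisy transitions.*

#### 2.4.2 Upper bounds results.

**Theorem 10** *Assume (K1). The estimator $\hat\pi_n$ depends only on the data and on $k$. For all $\sigma>1$, $R$ and $M$,*
$$\sup_{\pi\in\mathcal P}E_\pi\|\hat\pi_n-\pi\|^2=O(n^{-\gamma}).$$
*For every $\pi_0\in\mathcal P$ which is positive on $Q$,*
$$\lim_{\eta\to0}\ \limsup_{n\to\infty}\;n^\gamma\sup_{\pi\in\mathcal P_\eta(\pi_0)}E_\pi\|\hat\pi_n-\pi\|^2\ \le\ \mathcal C(\pi_0).$$

**Remark 11** *Condition (1) only serves to make the strata smooth. If it is replaced by $\|f\|_\sigma\le M$, the proof with $m=0$ gives Theorem 10 for the same estimator, with $V_0$ in place of $V$. This covers the hypotheses of Clémençon's Theorem 15 in the Sobolev case.*

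Theorems 8 and 10 identify the local minimax constant. They also yield a global one. Let $0<\chi<1$ and $R>\|1\|_\sigma$. Let $\mathcal U$ be the set of stationary chains with state space $I$ such that $\pi\ge\chi$ on $Q$ and $\|\pi\|_\sigma\le R$.

**Theorem 12** *Assume (K1) and (K2). For every $\sigma>1$ and all such $\chi$ and $R$,*
$$\lim_{n\to\infty}n^\gamma\inf_{\check\pi_n}\sup_{\pi\in\mathcal U}E_\pi\|\check\pi_n-\pi\|^2=\lim_{n\to\infty}n^\gamma\sup_{\pi\in\mathcal U}E_\pi\|\hat\pi_n-\pi\|^2=\sup_{\pi\in\mathcal U}\mathcal C(\pi).$$

## 3 Proofs of Theorems 8, 10 and 12.

### 3.1 Approximation of the information by finite windows.

For $m\ge1$, put
$$\mathcal H_m=\mathcal Y\vee\sigma(X_i:\ i\le-m\text{ or }i\ge m+1).$$
The upper bound will involve $\mathcal S_m$ and the lower bound $\mathcal H_m$. The following lemma makes them meet.

**Lemma 13** *Suppose $\pi>0$ on $Q$. The following statements hold almost everywhere on $Q$.*

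*(i) $\mathcal I_{\mathcal G}$ increases with $\mathcal G$, and $\mathcal I_{\mathcal S_m}\uparrow\mathcal I$.*

*(ii) If $\mathcal I_{\mathcal H_1}$ is finite almost everywhere, then $\mathcal I_{\mathcal H_m}\downarrow\mathcal I$.*

**Proof.** For almost every $z$, the pair $(g_{\mathcal G}(z),Kg_{\mathcal G}(z))$ is the conditional expectation given $\mathcal G$ of $(A,A')=(g_{\mathcal H_1}(z),Kg_{\mathcal H_1}(z))$. The function $(a,a')\mapsto a^2/a'$ is convex and lower semicontinuous. Hence (i) follows from Jensen's inequality, martingale convergence and Fatou's lemma.

For (ii), consider the finite measure $dP'=A'dP$. Finiteness of $\mathcal I_{\mathcal H_1}(z)$ means that $A=0$ on $\{A'=0\}$ and $A/A'\in L^2(P')$. Then
$$\pi(z)^2\mathcal I_{\mathcal G}(z)=\int E'[A/A'\,|\,\mathcal G]^2\,dP' .$$
By reverse martingale convergence, $\mathcal I_{\mathcal H_m}\downarrow\mathcal I_{\mathcal H_\infty}$, where $\mathcal H_\infty=\bigcap_m\mathcal H_m$. It remains to prove that $g_{\mathcal H_\infty}=g_{\mathcal Y}$.

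Write $\mathcal H_m=\mathcal H_m^-\vee\mathcal H_m^+$ and $\mathcal Y=\mathcal Y^-\vee\mathcal Y^+$, separating the indices $i<0$ from the indices $i>1$. We first treat one side, by the merging argument of Blackwell & Dubins (1962) as used for filters by van Handel (2008).

The law of $(X_0,X_1)$ is absolutely continuous with respect to $\mu\otimes\mu$. By the Markov property, the law of $(X_0,(Y_i)_{i\ge1})$ is absolutely continuous with respect to the product of its two marginals. The densities on $\sigma(X_0,Y_1,\dots,Y_m)$ form a martingale converging in $L^1$. Its increments therefore tend to zero in $L^1$, which says that
$$E\big\|{\rm Law}(Y_m|X_0,Y_1,\dots,Y_{m-1})-{\rm Law}(Y_m|Y_1,\dots,Y_{m-1})\big\|_{\rm var}\to0 .$$
Shift time by $m$ and use the Markov property. In the limit, $Y_0$ has the same conditional characteristic function given $\bigcap_m\mathcal H_m^-$ as given $\mathcal Y^-$. Dividing by $\hat k$ shows that the same is true of $X_0$. By time reversal, $X_1$ has the same law given $\bigcap_m\mathcal H_m^+$ as given $\mathcal Y^+$.

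Now let $P^\circ$ make $\mathcal H_1^-$, $\mathbf X_0$ and $\mathcal H_1^+$ independent, each with its original law. On $\mathcal H_m\vee\sigma(\mathbf X_0)$ we have
$$dP/dP^\circ=r_m^-(X_0)\,r_m^+(X_1),$$
where $fr_m^-$ is the density of $X_0$ given $\mathcal H_m^-$, and $fr_m^+$ is that of $X_1$ given $\mathcal H_m^+$. Each factor, and the product, is a reverse martingale under $P^\circ$. By the one-sided statements, the product converges in $L^1(P^\circ)$ to a $\mathcal Y\vee\sigma(\mathbf X_0)$-measurable limit. For bounded $\psi$, Bayes' formula gives
$$E[\psi(\mathbf X_0)|\mathcal H_m]=\frac{\int\psi\,(r_m^-\otimes r_m^+)F}{\int(r_m^-\otimes r_m^+)F}.$$
Numerator and denominator converge in probability to $\mathcal Y$-measurable limits. The limit of the denominator is the density of $P$ on $\mathcal H_\infty$, so it is positive $P$-almost surely. Thus $E[\psi(\mathbf X_0)|\mathcal H_\infty]$ is $\mathcal Y$-measurable. ■

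**Proof of Proposition 5.** Part (i) follows from Lemma 13(i), and from $g_{\mathcal Y}=F$ in the independent case.

In (ii), $g_{\mathcal H_1}(x,y)$ is proportional to $\pi(X_{-1},x)\pi(x,y)\pi(y,X_2)$. It is a bounded random element of $C(Q)$, so $g=g_{\mathcal Y}$ can be taken continuous. If $V=V_0$, the Cauchy–Schwarz inequality $(Eg)^2\le E[g^2/Kg]\,E[Kg]$ is an equality at almost every point. By continuity, almost surely $g/Kg=F/KF$ on $Q$. The function $u=g/F$ then satisfies $u=K(uF)/KF$. At a maximum point of $u$, positivity of $k$ forces $u$ to be constant. Hence $g=F$, and $X_0$ is independent of $Y_{-1}$. Dividing the joint characteristic function by $\hat k$ shows that $X_0$ is independent of $X_{-1}$.

For (iii), take $k(x)=e^{-|x|}/2$. Let $(\zeta_i)$ be a stationary chain on $\{0,1\}$ with $P(\zeta_0=0)=\epsilon$. At each step it is redrawn from its stationary law with probability $\delta$, and otherwise stays put. Let $X_i$ be $2\zeta_i$ plus an independent uniform variable on $I$. This chain is regular. Since $f=\epsilon$ on $I$ and $KF\ge e^{-6}/4$ on $Q$, we have $V_0\ge e^{-6}/(4\epsilon^2)$.

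Let $A$ be the event that the mean of $Y_{-N},\dots,Y_{-1}$ is less than $3/2$. Taking $N$ large and then $\delta$ small makes $P(A\triangle\{\zeta_0=0\})$ arbitrarily small. The density of $P(\mathbf X_0\in\cdot\,,A)$ equals $P(A,\zeta_0=0)\pi$ on $Q$, and its image under $K$ is at most $P(A)/4$. For suitable $N$ and $\delta$, therefore,
$$\mathcal I\ge\mathcal I_{\sigma(A)}\ge4P(A,\zeta_0=0)^2/P(A)\ge\epsilon .$$
So $V\le1/\epsilon$, and $\epsilon$ is arbitrary. ■

### 3.2 Moment bounds and selection.

The sequence $\beta$ is nonincreasing, so $\beta(\ell)\le M/\ell$. The joint law of the segments is within $(2J+1)\beta(\ell)$ of the product of their laws in total variation. Every loss below is $O(\log^2n)$. Replacing the segments by independent ones thus changes the risks by $O(n^{-1}\log^7n)=o(n^{-\gamma})$, uniformly over $\mathcal P$. In 3.2 and 3.3 we take the segments to be independent.

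We use one covariance inequality repeatedly. As in Lacour (2008a), it comes from conditioning on the hidden chain. Let $\Psi_i=\Psi(Y_{i-m},\dots,Y_{i+m+1})$ take values in a Hilbert space with norm $|\cdot|$, and suppose $|E[\Psi_0|X]|\le c$. The average $\bar\Psi$ over $n'$ consecutive indices satisfies
$$n'\,E|\bar\Psi-E\bar\Psi|^2\le E|\Psi_0|^2+2\sum_{t=1}^{2m+1}|E\langle\Psi_0,\Psi_t\rangle|+2Mc^2. \tag{6}$$
Indeed, for $t\ge2m+2$, $\Psi_0$ and $\Psi_t$ are independent given $X$. Their covariance is that of their conditional means, which is at most $c^2\beta(t-2m-1)$.

**Lemma 14** *Consider the estimates at frequency $W$, averaged over $n'$ indices. The following bounds hold with $C$ depending only on $m$, $k$, $\varphi$ and the class $\mathcal P$.*

*(a) Each estimate has a bias of $L^2$ norm at most $CW^{-\sigma}$.*

*(b) The pointwise variance is at most $CW^D/n'$ for $\tilde F_s$, and at most $CW^{2\alpha+1}/n'$ for $\tilde f_s^\pm$ and $\tilde f$.*

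*(c) For $e\in L^2(Q)$, ${\rm Var}\langle e,\tilde F\rangle\le CW^{4\alpha}\|e\|^2/n'$.*

**Proof.** (a) We treat $F_s$; the univariate case is the same. By (4), on $Q_{\mathbf e}$,
$$E\tilde F_s(z)=\int\varphi_W^{\mathbf e}(t-z)F_s(t)\,dt,$$
where $\varphi_W^{\mathbf e}$ is the corresponding tensor product. Let $u$ be the extension of $F_s|_Q$ of least norm. The moment conditions give $|1-\hat\varphi(\pm v_1)\hat\varphi(\pm v_2)|\le C|v|^\sigma$, so smoothing $u$ produces an error of norm at most $CW^{-\sigma}$.

The function $F_s-u$ vanishes on $Q$ and is bounded in $L^1+L^2$. If $z\in Q_{\mathbf e}$ and $t\notin Q$, then either $\varphi_W^{\mathbf e}(t-z)=0$ or $|t-z|\ge1/2$. The contribution of $F_s-u$ therefore decays faster than any power of $W$.

(b) The density of $\mathbf Y_0$ is at most $\|k\|_\infty^2$. By (4), each summand of $\tilde F_s(z)$ has second moment at most $CW^D$, and conditional mean given $X$ at most $CW^2$. Apply (6), noting that $4<D$. In one variable the two bounds are $CW^{2\alpha+1}$ and $CW$, and $2<2\alpha+1$.

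(c) The summands are $\psi(\mathbf Y_i)$ with $\psi=\sum_{\mathbf e}(e1_{Q_{\mathbf e}})*\xi_W^{\mathbf e}$. By (4), $\|\psi\|_2\le CW^{2\alpha}\|e\|$. The conditional mean is at most $CW\|e\|$. Apply (6), noting that $2<4\alpha$. ■

**Lemma 15** *Uniformly over $\mathcal P$, with the minimum taken over the candidates,*
$$E\|\hat\pi_n-\pi\|^2\le(1+o(1))\,E\min_q\|q-\pi\|^2+o(n^{-\gamma}).$$

**Proof.** Put $W_*=\lceil n^{1/(2\sigma+D)}\rceil$ and $\mathcal L(q)=\|q-\pi\|^2$. With $\bar f=\max(\tilde f,1/L)$,
$$Z_W^j-\pi=\frac{\tilde F-E\tilde F}{\bar f}+\frac{E\tilde F-F}{\bar f}+\pi\,\frac{f-\bar f}{\bar f}.$$
Here $\bar f$ is independent of $\tilde F$, and $|f-\bar f|\le|f-\tilde f|$ once $L\ge M$. Use Lemma 14 and $2\alpha+1<4\alpha$. For every unit vector $e$ and every $W\ge W_*$,
$$4E\langle e,Z_W^j-\pi\rangle^2\le CL^2\left(\frac{(W\log n)^{4\alpha}}{\ell}+(W\log n)^{-2\sigma}\right)\le\epsilon_n^2\big({\rm pen}(W)+n^{-\gamma}\big)=:\delta_W^2,$$
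where $\epsilon_n\to0$ does not depend on $e$, $W$ or $\pi$.

Condition on the candidates. By Markov's and Hoeffding's inequalities, the median of $\langle q-q',Z^j_W-\pi\rangle$ exceeds $\|q-q'\|\delta_W$ in absolute value with probability at most $e^{-J/8}$. There are polynomially many triples $(q,q',W)$. Hence, outside an event of probability $O(n^{-2})$, for all $q,q'$ and all $W\ge W_*$,
$$|\Delta_W(q,q')-\mathcal L(q)+\mathcal L(q')|\le2\|q-q'\|\delta_W\le\epsilon_n(\mathcal L(q)+\mathcal L(q'))+2\delta_W^2/\epsilon_n .$$
For large $n$ and every $W$,
$$2\delta^2_{W\vee W_*}/\epsilon_n\le{\rm pen}(W)+r_n,\qquad r_n={\rm pen}(W_*)+2\epsilon_nn^{-\gamma}=o(n^{-\gamma}).$$
Let $q^\circ$ minimize $\mathcal L$. Since $\mathcal L(q')\ge\mathcal L(q^\circ)$ for every $q'$,
$${\rm crit}(q^\circ,W_*)\le2\epsilon_n\mathcal L(q^\circ)+2r_n .$$
Taking $(q',W')=(q^\circ,W_*)$ in the maximum gives
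$${\rm crit}(\hat\pi_n,\hat W)\ge(1-\epsilon_n)\mathcal L(\hat\pi_n)-(1+\epsilon_n)\mathcal L(q^\circ)-2r_n .$$
Therefore $(1-\epsilon_n)\mathcal L(\hat\pi_n)\le(1+3\epsilon_n)\mathcal L(q^\circ)+4r_n$. The exceptional event contributes $O(n^{-2}\log^2n)$ to the risk. ■

### 3.3 The risk of a candidate. Proof of Theorem 10.

For the second assertion of Theorem 10, it suffices to bound the risk along an arbitrary sequence $\pi_n\in\mathcal P$ with $\|F_n-F_0\|_1\to0$. Quantities attached to $\pi_0$ carry the index 0. The others are computed under $\pi_n$.

We have $\int f_0(x)|\pi_n-\pi_0|(x,y)\,dx\,dy\le2\|F_n-F_0\|_1$. By telescoping, the law of any fixed number of consecutive states converges in total variation. So $f$, $f_s^\pm$ and $F_s$ converge in $L^1$. By compact embedding they converge uniformly on $I$ or $Q$. Consequently $d_s$, $KF_s$ and $\pi_n$ converge uniformly on $Q$, and $\pi_n\to\pi_0$ weakly in $H^\sigma(Q)$.

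Fix $\lambda>0$ and put $W=\lceil\lambda n^{1/(2\sigma+D)}\rceil$. Fix a tuning with $\varsigma\ge\sigma$ and $\sum_sa_sd_s^0\ge2$. The corresponding $q_{\tau,W}$ is a candidate for large $n$. Define
$$c_s=\frac{a_s}{\sum_{s'}a_{s'}d_{s'}},\qquad\mathcal N=\sum_sc_s^0(\tilde F_s-E\tilde F_s),\qquad V_a=\int_Q\sum_s(c_s^0)^2KF_s^0,$$
$$\rho=R^2-\|\pi_0\|_\sigma^2,\qquad\Theta_T=\int(1-b(v))^2|\hat\varphi(v_1/T)\hat\varphi(v_2/T)|^2\,\Lambda(dv).$$

**Lemma 16** *(Variance)* $\ \limsup_n nW^{-D}E\|(1-B_W)(\omega\mathcal N)\|_2^2\le\Theta_TV_a$.

**Proof.** Put $c_{s,\mathbf e}=\omega c_s^01_{Q_{\mathbf e}}$, extended by zero, and $\zeta^{\mathbf e}=(1-B_W)\xi^{\mathbf e}_{TW}$. Apply (K1) and dominated convergence to the Fourier transforms. Both $W^{-2\alpha-2}\xi_{TW}^{\mathbf e}(\cdot/W)$ and $W^{-2\alpha-2}\zeta^{\mathbf e}(\cdot/W)$ converge in $L^2(\mathbb R^2)$, and $W^{-D}\|\zeta^{\mathbf e}\|_2^2\to\Theta_T$. In particular, for every $\delta'>0$,
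$$\int_{|t|>\delta'}\big(\xi_{TW}^{\mathbf e}(t)^2+\zeta^{\mathbf e}(t)^2\big)\,dt=o(W^D). \tag{7}$$
The function $(1-B_W)(\omega\mathcal N)$ is the centred average of
$$\Psi_i=(1-B_W)\sum_{\mathbf e}c_{S_i,\mathbf e}(\cdot)\,\xi^{\mathbf e}_{TW}(\mathbf Y_i-\cdot).$$
By (4), $\|E[\Psi_0|X]\|_2=O(W)$, so the last term of (6) is $o(W^D)$.

Freeze the weights at the observation by setting $\Psi_i'=\sum_{\mathbf e}c_{S_i,\mathbf e}(\mathbf Y_i)\zeta^{\mathbf e}(\mathbf Y_i-\cdot)$. The density of $\mathbf Y_i$ is bounded, so
$$E\|\Psi_i-\Psi_i'\|_2^2\le C\sum_{s,\mathbf e}\int\xi_{TW}^{\mathbf e}(t)^2\,\|c_{s,\mathbf e}(\cdot-t)-c_{s,\mathbf e}\|_2^2\,dt=o(W^D),$$
by (7) and the continuity of translations in $L^2$. The quarters are disjoint, so
$$W^{-D}E\|\Psi_0'\|_2^2\to\Theta_T\int_Q\omega^2\sum_s(c_s^0)^2KF_s^0\le\Theta_TV_a .$$
Finally, fix $t\ge1$. On $\{|Y_0-Y_t|>2\delta'\}$, (7) gives $\langle\Psi_0',\Psi_t'\rangle=o(W^D)$ uniformly. The complementary event has probability at most $4\delta'\|k\|_\infty$, and the inner product is always $O(W^D)$. Since $\delta'$ is arbitrary, $E\langle\Psi_0,\Psi_t\rangle=o(W^D)$. Now apply (6). ■

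**Lemma 17** *(Bias)* $\ \limsup_nW^{2\sigma}\|B_W(\omega\pi_n)\|_2^2\le\rho$.

**Proof.** We have $b(v)\le|v|^\sigma1_{\{|v|>\delta\}}$ and $\omega\pi_0\in H^\sigma(\mathbb R^2)$. Hence $\|B_W(\omega\pi_0)\|_2=o(W^{-\sigma})$.

Let $u_n$ be the extension of $(\pi_n-\pi_0)|_Q$ of least norm. This extension is a linear isometry, so $u_n\to0$ weakly. Moreover
$$\|u_n\|^2_{H^\sigma}=\|\pi_n\|_\sigma^2-\|\pi_0\|_\sigma^2+o(1)\le\rho+o(1),\qquad\|B_W(\omega u_n)\|_2\le W^{-\sigma}\|\omega u_n\|_{H^\sigma}.$$
Let $A$ be the Fourier multiplier $\langle w\rangle^\sigma$, where $\langle w\rangle=(1+|w|^2)^{1/2}$. On the Fourier side, the operator $A\omega A^{-1}-\omega$ has kernel
$$\hat\omega(w-w')\big(\langle w\rangle^\sigma\langle w'\rangle^{-\sigma}-1\big),$$
which is bounded by $C\langle w-w'\rangle^{-3}\langle w'\rangle^{-1}$. Its restriction to $|w'|\le t$ is Hilbert–Schmidt, and the remainder has norm $O(1/t)$. The operator is thus compact on $L^2$. It follows that
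$$\|\omega u_n\|_{H^\sigma}=\|\omega Au_n\|_2+o(1)\le\|u_n\|_{H^\sigma}+o(1).\qquad■$$

**Proof of Theorem 10.** For large $n$,
$$|\tilde d_s-d_s|(x,y)\le CL^4\big(|\tilde f_s^--f_s^-|(x)+|\tilde f_s^+-f_s^+|(y)+|\tilde f-f|(y)\big).$$
Also $\sum_sa_sd_s\ge1$, and $t\mapsto1/\max(1,t)$ is Lipschitz. By Lemma 14,
$$E\|\tilde c_s-c_s\|^2\le CL^8\big((W\log n)^{-2\sigma}+(W\log n)^{2\alpha+1}/\ell\big)=o(n^{-\gamma}). \tag{8}$$
By (3), $\pi_n=\sum_sc_sF_s$ on $Q$. Hence
$$\tilde\pi-\pi_n-\mathcal N=\sum_s\Big[\tilde c_s(E\tilde F_s-F_s)+(\tilde c_s-c_s)F_s+(\tilde c_s-c_s^0)(\tilde F_s-E\tilde F_s)\Big]. \tag{9}$$
Below, $C_0$ denotes constants which do not depend on $T$ or $\omega$. Since $\tilde c_s\le a_s$, the first term of (9) has norm at most $C_0(TW)^{-\sigma}$. The second has mean square $o(n^{-\gamma})$ by (8). By independence and Lemma 14(b), the third has mean square at most
$$C(TW)^Dn^{-1}E\|\tilde c_s-c_s^0\|^2=o(n^{-\gamma}).$$
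Lemma 14(b) also gives $E\|(1-\omega)\mathcal N\|^2\le C_0(TW)^Dn^{-1}\|1-\omega\|^2$.

For large $n$ the final truncation can only reduce the error. Before truncation, the error on $Q$ is
$$(1-\omega)(\tilde\pi-\pi_n)+(1-B_W)\big(\omega(\tilde\pi-\pi_n)\big)-B_W(\omega\pi_n).$$
The field $\mathcal N$ is centred and the last term is deterministic. Lemmas 16 and 17 therefore bound $\limsup_n(n^\gamma E\|q_{\tau,W}-\pi_n\|^2)^{1/2}$ by
$$\Big\{\rho\lambda^{-2\sigma}+\lambda^D\big(\sqrt{\Theta_TV_a}+C_0T^{D/2}\|1-\omega\|\big)^2\Big\}^{1/2}+C_0(T\lambda)^{-\sigma}.$$
By Lemma 15, this bound holds for $\hat\pi_n$, whichever admissible tuning was fixed. Let $\omega\to1$, then $T\to\infty$, then $\delta\to0$ and $\varsigma\downarrow\sigma$. We obtain
$$\limsup_nn^\gamma E\|\hat\pi_n-\pi_n\|^2\le\rho\lambda^{-2\sigma}+\lambda^DV_a\int(1-|v|^\sigma)_+^2\,\Lambda(dv). \tag{10}$$

It remains to choose the weights. For $\epsilon>0$, the continuous weights $a_s=d_s^0/(KF_s^0+\epsilon)$ make $\sum_sa_sd_s^0$ bounded away from zero, and they give
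$$V_a\le\int_Q\Big(\sum_s\frac{(d_s^0)^2}{KF_s^0+\epsilon}\Big)^{-1}.$$
They can be approximated uniformly by admissible step functions. Multiplying all of them by a large integer ensures $\sum_sa_sd_s^0\ge2$ and does not change $V_a$. Let $\epsilon\to0$ and then $m\to\infty$. By (3), Lemma 13(i) and dominated convergence, (10) holds with $V(\pi_0)$ in place of $V_a$.

The integral in (10) equals $2\sigma^2\Lambda_1/((D+\sigma)(D+2\sigma))$. The infimum of the right side over $\lambda>0$ is then $\mathcal C(\pi_0)$.

For the first assertion, take $m=0$, a constant weight $a\ge M$, $T=\lambda=1$ and $\varsigma\ge\sigma$. Use $c_s$ itself in place of $c_s^0$. Then (8), (9), Lemma 14 and $\|B_W(\omega\pi)\|_2\le CW^{-\sigma}$ bound the risk of this candidate by $Cn^{-\gamma}$, uniformly over $\mathcal P$. Lemma 15 completes the proof. ■

### 3.4 Fisher information of the trajectory.

From now on (K2) holds. Put $e_w(x)=e^{iw\cdot x}$ and $\bar k=k*1_I$, and write $\|u\|_*^2=\int_{\mathbb R}|u|^2/\bar k$.

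**Lemma 18** *The function $\bar k$ is bounded below on compact subsets of $(0,1)$. Uniformly over $\phi\in C^r$ supported in a fixed compact subset $I'$ of $(0,1)$,*
$$\|k*(\phi e_w)-\hat k(w)\phi e_w\|_*\le o(|w|^{-\alpha})\,\|\phi\|_{C^r}\qquad(|w|\to\infty).$$
*In particular, $\|k*(\phi e_w)\|_*\le C|w|^{-\alpha}\|\phi\|_{C^r}$ for large $|w|$.*

**Proof.** Let $0<2\delta<{\rm dist}(I',\{0,1\})$. With a smooth cutoff, write $k=k_1+k_2$, where $k_1$ is supported in $[-\delta,\delta]$ and $k_2$ vanishes near 0. By (K2), $\int(k_2^{(j)})^2/k<\infty$ for $j\le r$. These derivatives are therefore integrable, and $\hat k_2(w)=O(|w|^{-r})$. Since $r>\alpha$, we get $\hat k_1\sim\hat k$ at infinity. In particular $\int_{-\delta}^\delta k>0$, which bounds $\bar k$ below on $I'+[-\delta,\delta]$.

Integrating by parts $r$ times gives
$$|k_2*(\phi e_w)|\le C|w|^{-r}\|\phi\|_{C^r}\sum_{j\le r}|k_2^{(j)}|*1_I .$$
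By Cauchy–Schwarz, $(|k_2^{(j)}|*1_I)^2\le\bar k\cdot\big(((k_2^{(j)})^2/k)*1_I\big)$. Thus $\|k_2*(\phi e_w)\|_*\le C|w|^{-r}\|\phi\|_{C^r}$.

The function $k_1*(\phi e_w)-\hat k(w)\phi e_w$ is supported where $\bar k$ is bounded below. Its Fourier transform at $w+v$ is $(\hat k_1(w+v)-\hat k(w))\hat\phi(v)$. By (K1), $|w|^\alpha|\hat k_1(w+v)-\hat k(w)|$ tends to zero locally uniformly in $v$, and it is at most $C(1+|v|)^\alpha$. It is therefore $o(1)(1+|v|)^r$, uniformly in $v$. Plancherel's formula concludes the proof. ■

Let $\pi_0$ be regular. Given $X_{-1}=t$, the density of $(\mathbf Y_0,X_2)$ at $(z,t')$ is
$$p(t,z,t')=K\big[(x,y)\mapsto\pi_0(t,x)\pi_0(x,y)\pi_0(y,t')\big](z).$$
Since $\pi_0$ is bounded below on $Q$,
$$p(t,z,t')\ge c\,\inf_I\pi_0(t,\cdot)\,\inf_I\pi_0(\cdot,t')\,(\bar k\otimes\bar k)(z). \tag{11}$$
By (2), for $z=(x,y)\in Q$,
$$\mathcal I_{\mathcal H_1}(z)=\iint f_0(t)\frac{\pi_0(t,x)^2\pi_0(y,t')^2}{p(t,z,t')}\,dt\,dt'\le\frac{C}{\bar k(x)\bar k(y)}. \tag{12}$$
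All the $\mathcal I_{\mathcal H_m}$ are thus locally bounded in the interior of $Q$.

**Perturbations.** Fix finitely many real, nonzero, smooth amplitudes $\phi=\phi_1\otimes\phi_2$, compactly supported in $(0,1)^2$. Fix $\epsilon>0$ and put $\Omega=\{v:|v|<1,\ |v_1|>\epsilon,\ |v_2|>\epsilon\}$. For $w\in W\Omega$, define
$$h^-=\frac{(f_0\phi_1e_{w_1})'}{iw_1f_0},\qquad h^+=\frac{(\phi_2e_{w_2})'}{iw_2}.$$
Then $h^-=(\phi_1+O(1/W))e_{w_1}$ and $h^+=(\phi_2+O(1/W))e_{w_2}$, where the remainders are $O(1/W)$ in every $C^r$ norm. Moreover $\int f_0h^-=\int h^+=0$.

Let $(h_j)$ be a family of $O(W^2)$ functions, each equal to $\sqrt2$ times the real or imaginary part of some $h^-\otimes h^+$. Consider
$$\pi_\theta=\pi_0+u_\theta,\qquad u_\theta=\sum_j\theta_jh_j,\qquad|\theta_j|\le CW^{-\sigma-1}. \tag{13}$$
We have $\|u_\theta\|_\infty\le C\sum_j|\theta_j|=O(W^{1-\sigma})\to0$. For large $W$, $\pi_\theta$ is therefore a transition density, and $f_0$ is stationary for it.

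**Lemma 19** *Fix $m$ with $m(\sigma-1)>2\alpha$. Let $h_j$ have amplitude $\phi$ and frequency $w$. As $W\to\infty$, uniformly in $n$, $j$ and $\theta$, the Fisher information on $\theta_j$ contained in $(Y_1,\dots,Y_n)$ is at most*
$$(1+o(1))\,n\,|\hat k(w_1)\hat k(w_2)|^2\int\phi^2\,\mathcal I_{\mathcal H_m},$$
*where $\mathcal I_{\mathcal H_m}$ is computed under $\pi_0$.*

**Proof.** *Step 1: reduction to a finite window.* Put $U_i=(u_\theta/\pi_0)(\mathbf X_i)$. The likelihood ratio with respect to $P_0$ is $E_0[\prod_{i=1}^{n-1}(1+U_i)|Y_1,\dots,Y_n]$. It is a polynomial in $\theta$ with bounded coefficients, and it is bounded below. The score is
$$E_\theta\Big[\sum_{i=1}^{n-1}(h_j/\pi_\theta)(\mathbf X_i)\,\Big|\,Y_1,\dots,Y_n\Big].$$
Let $\mathcal H=\mathcal H_m\vee\sigma(\mathbf Y_0)$ and $\mathsf T_0=E_\theta[(h_j/\pi_\theta)(\mathbf X_0)|\mathcal H]$. Let $\mathsf T_i$ be its time shifts. Every shift of $\mathcal H$ contains all the observations, so the score equals $E_\theta[\sum_i\mathsf T_i|Y_1,\dots,Y_n]$.

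By the Markov property, $\mathsf T_i$ depends only on the times $i-m,\dots,i+m+1$. Let $\mathcal F_t=\sigma(X_l,Y_l:l\le t)$. Since $\mathcal F_{-m}\subset\mathcal H$ and $\int h_j(x,y)dy=0$, we have $E_\theta[\mathsf T_i|\mathcal F_{i-m}]=0$. Hence $\mathsf T_i$ and $\mathsf T_l$ are orthogonal when $|i-l|>2m$. The Fisher information is at most
$$n\sum_{|t|\le2m}|E_\theta\mathsf T_0\mathsf T_t|. \tag{14}$$

*Step 2: the unperturbed term.* Let $H=((h^-\otimes h^+)/\pi_0)(\mathbf X_0)$. Then
$$E_0[H|\mathcal H_1\vee\sigma(\mathbf Y_0)]=\frac{k*[\pi_0(X_{-1},\cdot)h^-](Y_0)\ \ k*[h^+\pi_0(\cdot,X_2)](Y_1)}{p(X_{-1},\mathbf Y_0,X_2)} .$$
By (11), any variable of the form $u_{X_{-1}}(Y_0)u'_{X_2}(Y_1)/p(X_{-1},\mathbf Y_0,X_2)$ has second moment at most
$$C\int f_0(t)\frac{\|u_t\|_*^2}{\inf_I\pi_0(t,\cdot)}\,dt\int\frac{\|u'_t\|_*^2}{\inf_I\pi_0(\cdot,t)}\,dt .$$
Apply Lemma 18 to each factor of the numerator and use (2). For $\mathcal G=\mathcal H_1$ this gives, in $L^2(P_0)$,
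$$E_0[H|\mathcal G\vee\sigma(\mathbf Y_0)]=\hat k(w_1)\hat k(w_2)\,e_w(\mathbf Y_0)\,\Phi_{\mathcal G}+o(W^{-2\alpha}),\qquad\Phi_{\mathcal G}=\frac{\phi\,g_{\mathcal G}}{\pi_0\,Kg_{\mathcal G}}(\mathbf Y_0). \tag{15}$$
The conditional density of $\mathbf Y_0$ given $\mathcal G$ is $Kg_{\mathcal G}$. Integrating against bounded test functions shows, for every $\mathcal G\subset\mathcal H_1$, that
$$E_0[\Phi_{\mathcal H_1}|\mathcal G\vee\sigma(\mathbf Y_0)]=\Phi_{\mathcal G},\qquad E_0\Phi_{\mathcal G}^2=\int\phi^2\mathcal I_{\mathcal G}.$$
So (15) also holds for $\mathcal G=\mathcal H_m$.

*Step 3: removal of $\theta$.* We show that, in $L^2(P_0)$,
$$\mathsf T_0=E_0[(h_j/\pi_0)(\mathbf X_0)|\mathcal H]+o(W^{-2\alpha}). \tag{16}$$
By Bayes' formula,
$$\mathsf T_0=\frac{E_0\big[(h_j/\pi_0)(\mathbf X_0)\prod_{0<|l|\le m}(1+U_l)\,\big|\,\mathcal H\big]}{E_0\big[\prod_{|l|\le m}(1+U_l)\,\big|\,\mathcal H\big]} .$$
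The denominator is $1+o(1)$ uniformly. Expand the product in the numerator over subsets $S$ of $\{-m,\dots,m\}\setminus\{0\}$. The empty set gives the main term of (16), which is $O(W^{-2\alpha})$ by Step 2.

For $S\ne\emptyset$, let $\{a,\dots,b\}$ be the maximal interval of integers in $S\cup\{0\}$ which contains 0. If $a=-m$ or $b=m$, then $|S|\ge m$, and the term is $O(W^{m(1-\sigma)})=o(W^{-2\alpha})$.

Otherwise, expand each $U_l$ by (13), and write real and imaginary parts in terms of the frequencies $\pm w$. The sum of the absolute values of the resulting coefficients tends to zero. It is thus enough to prove
$$\Big\|E_0\Big[\prod_{l\in S\cup\{0\}}\frac{h_l^-\otimes h_l^+}{\pi_0}(\mathbf X_l)\,\Big|\,\mathcal K\Big]\Big\|_{L^2(P_0)}\le CW^{-2\alpha} \tag{17}$$
for arbitrary perturbations $h_l^\pm$ of the above type. Here $\mathcal K$ is generated by all the observations and all the states except $X_a$ and $X_{b+1}$. It contains $\mathcal H$.

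Only the factors $l=a$ and $l=b$ involve these two states. The others are bounded and $\mathcal K$-measurable. If $a=b=0$, (17) follows from Step 2. If $a<b$, the two states are independent given $\mathcal K$, and the two factors have conditional means
$$\Xi^-=h_a^+(X_{a+1})\,\frac{k*[\pi_0(X_{a-1},\cdot)h_a^-](Y_a)}{k*[\pi_0(X_{a-1},\cdot)\pi_0(\cdot,X_{a+1})](Y_a)},$$
$$\Xi^+=h_b^-(X_b)\,\frac{k*[h_b^+\pi_0(\cdot,X_{b+2})](Y_{b+1})}{k*[\pi_0(X_b,\cdot)\pi_0(\cdot,X_{b+2})](Y_{b+1})}.$$
The denominator of $\Xi^+$ is the conditional density of $(Y_{b+1},X_{b+2})$ given $\mathcal F_b$. Also $\Xi^+=0$ unless $X_b\in I$. By Lemma 18 and (2),
$$E_0[|\Xi^+|^2|\mathcal F_b]\le C\int\frac{\|k*[h_b^+\pi_0(\cdot,t)]\|_*^2}{\inf_I\pi_0(\cdot,t)}\,dt\le CW^{-2\alpha}.$$
In the same way,
$$E_0|\Xi^-|^2\le C\int f_0(t)\frac{\|k*[\pi_0(t,\cdot)h_a^-]\|_*^2}{\inf_I\pi_0(t,\cdot)}\,dt\le CW^{-2\alpha}.$$
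Since $\Xi^-$ is $\mathcal F_b$-measurable, $E_0|\Xi^-\Xi^+|^2\le CW^{-4\alpha}$. This proves (17), and hence (16).

*Step 4: the cross terms.* On a fixed window, $dP_\theta/dP_0=1+o(1)$ uniformly. We may therefore compute the expectations in (14) under $P_0$, with an error $o(W^{-4\alpha})$. By (15) and (16), we may also replace $\mathsf T_0$ by $\sqrt2\,\Phi_{\mathcal H_m}$ times the real or imaginary part of $\hat k(w_1)\hat k(w_2)e_w(\mathbf Y_0)$.

Let $\Phi_t$ be the shift of $\Phi_{\mathcal H_m}$ by $t$. These variables are square integrable and do not depend on $w$. Finite vectors of observations have densities, and $|w_1|\to\infty$. The Riemann–Lebesgue lemma gives
$$E_0[\Phi_0^2e_{2w}(\mathbf Y_0)]\to0,\qquad E_0[\Phi_0\Phi_t\,e_w(\mathbf Y_0)e_{\pm w}(\mathbf Y_t)]\to0\quad(t\ge1).$$
Only the non-oscillating part of the term $t=0$ remains in (14). It equals $|\hat k(w_1)\hat k(w_2)|^2E_0\Phi_0^2$, as claimed. ■

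### 3.5 Proofs of Theorems 8 and 12.

We use the van Trees inequality in the following form (Gill & Levit (1995)). Suppose a smooth model with a real parameter has Fisher information at most $\mathcal J$. Suppose the prior has a compactly supported $C^1$ density with Fisher information $\mathcal J_0$. Then every estimator of an affine function of the parameter with slope $c$ has quadratic Bayes risk at least $c^2/(\mathcal J+\mathcal J_0)$.

**Proof of Theorem 8.** *The prior.* Fix $m$ as in Lemma 19, a small $\epsilon>0$, and a power of two $N\ge4$. Divide $Q$ into squares of side $1/N$, and keep the squares $\mathsf c$ which do not touch the boundary. Put
$$\iota_{\mathsf c}=N^2\int_{\mathsf c}\mathcal I_{\mathcal H_m}\in(0,\infty),\qquad V'=N^{-2}\sum_{\mathsf c}\iota_{\mathsf c}^{-1}.$$
In each square choose a smooth product amplitude $\phi$, supported in its interior, with $0\le\phi\le N$ and $N\int\phi\ge1-\epsilon$. With $\rho=R^2-\|\pi_0\|^2_\sigma$, define $W$ by
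$$\frac{V'W^{D+2\sigma}}n\,\frac{\Lambda_1\sigma D}{(D+\sigma)(D+2\sigma)}=\rho. \tag{18}$$

An index $j$ consists of a square $\mathsf c$, a frequency $w$, and a choice of real or imaginary part. The frequencies are those $w\in W\Omega$ with $w_1>0$ for which $e_w$ has period $1/N$ in each variable. Let $h_j$ be the corresponding perturbation. Let $\psi_j$ be the real or imaginary part of $\sqrt2N1_{\mathsf c}e_w$. The $\psi_j$ are orthonormal, and $\langle h_j,\psi_j\rangle\ge1-\epsilon-o(1)$. Set
$$\nu_j^2=\frac{|w_1w_2|^{2\alpha}}{n|\kappa|^4\iota_{\mathsf c}},\qquad\lambda_j^2=\nu_j^2\big((W/|w|)^\sigma-1\big),\qquad\theta_j=\lambda_j\zeta_j .$$
The $\zeta_j$ are i.i.d., centred, with variance 1 and a smooth compactly supported density of Fisher information at most $1+\epsilon$. A smoothly truncated Gaussian density will do. By (18), $\lambda_j\le CW^{-\sigma-1}$, so (13) holds.

*The Bayes risk.* By Lemma 19, the information on $\theta_j$ is at most $(1+o(1))\nu_j^{-2}$. Apply Bessel's inequality, and then the van Trees inequality to $\langle\pi_\theta,\psi_j\rangle$, conditionally on the other coordinates of $\theta$. The Bayes risk of any estimator is at least
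$$\Big(\frac{(1-\epsilon)^2}{1+\epsilon}+o(1)\Big)\sum_j(\nu_j^{-2}+\lambda_j^{-2})^{-1}.$$
The lattice of frequencies has $N^{-2}$ points per unit of $\mathfrak m$-measure. Comparison with Riemann sums gives
$$\sum_j(\nu_j^{-2}+\lambda_j^{-2})^{-1}\sim\frac{V'W^D}n\int_\Omega(1-|v|^\sigma)\,\Lambda(dv), \tag{19}$$
$$\sum_j|w|^{2\sigma}\lambda_j^2\sim\frac{V'W^{D+2\sigma}}n\int_\Omega|v|^\sigma(1-|v|^\sigma)\,\Lambda(dv)=:\rho'. \tag{20}$$
Over the whole unit disc, these integrals equal $\Lambda_1\sigma/(D+\sigma)$ and $\Lambda_1\sigma D/((D+\sigma)(D+2\sigma))$ respectively. Thus $\rho'$ is a constant strictly smaller than $\rho$.

*The Sobolev constraint.* The function $\hat h_j$ decays faster than any power of the distance to $\{w,-w\}$, uniformly in $j$. Hence
$$\|h_j\|^2_{H^\sigma}=(\|\phi\|_2^2+o(1))|w|^{2\sigma}\le(1+o(1))|w|^{2\sigma}.$$
For $s\in\{0,\sigma\}$ and indices $j,j'$ with frequencies $w,w'$, the same decay gives
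$$|\langle h_j,h_{j'}\rangle_{H^s}|\le CW^{2s}\sum_\pm(1+|w\pm w'|)^{-3}.$$
By Schur's test, the Gram matrix of $(h_j)$ in $H^s$ has norm $O(W^{2s})$. Its dimension is $O(W^2)$.

Let $\bar\pi_0$ be the extension of $\pi_0|_Q$ of least norm. Under the prior, $E\|u_\theta\|^2_{H^\sigma}\le\rho'+o(1)$ by (20). Moreover,
$${\rm Var}\|u_\theta\|^2_{H^\sigma}\le C\max_j\lambda_j^4\,W^{4\sigma+2}=O(W^{-2}),\qquad E\langle\bar\pi_0,u_\theta\rangle^2_{H^\sigma}\le C\max_j\lambda_j^2\,W^{2\sigma}=O(W^{-2}).$$
So $\|\pi_\theta\|_\sigma\le\|\bar\pi_0+u_\theta\|_{H^\sigma}\le R$ with prior probability tending to one.

*The other constraints.* On this event $\|u_\theta\|_\sigma\le2R$, so the integrals in (1) increase by at most $2R(1+\sup_If_0)$. The stationary density is unchanged, and $\|F_\theta-F_0\|_1\to0$ uniformly.

Let $\mathsf U$ be the operator with kernel $u_\theta$. Since $\mu\mathsf U=0$ and $\mathsf U1=0$,
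$$\Pi_\theta^t-\Pi_0^t=\sum_{i=0}^{t-1}(\Pi_0^i-\mu)\,\mathsf U\,(\Pi_\theta^{t-1-i}-\mu).$$
We have $|u_\theta(x,y)|\le\epsilon_nf_0(y)$ with $\epsilon_n\to0$. Therefore
$$\beta_\theta(t)\le\beta_0(t)+\epsilon_n\sum_{i<t}\beta_0(i)\beta_\theta(t-1-i).$$
Taking partial sums in $t$ gives $\sum_t\beta_\theta(t)\le(1+o(1))\sum_t\beta_0(t)$. For $M$ large enough, $\pi_\theta\in\mathcal P_\eta(\pi_0)$ with prior probability tending to one.

*Conclusion.* By the Gram bound for $s=0$, all the $\pi_\theta$ lie in a ball of $L^2(Q)$ of radius $O(W^{-\sigma})$. Projecting an estimator onto this ball reduces its loss and makes that loss $O(n^{-\gamma})$. The parameters outside $\mathcal P_\eta(\pi_0)$ then contribute $o(n^{-\gamma})$ to the Bayes risk. The lower bound on the Bayes risk thus applies to the minimax risk.

Let $\epsilon\to0$. By (18) and (19), we obtain the constant (5) with $V'$ in place of $V$. As $N\to\infty$, Lebesgue's differentiation theorem and Fatou's lemma give $\liminf V'\ge\int_Q1/\mathcal I_{\mathcal H_m}$. As $m\to\infty$, this integral increases to $V(\pi_0)$, by (12) and Lemma 13(ii). This proves the theorem.

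For Remark 9, the information on $\theta_j$ in $n$ independent pairs is $n\int(K(f_0h_j))^2/KF_\theta$. We have $KF_\theta=(1+o(1))KF_0$ and $KF_0\ge c\,\bar k\otimes\bar k$. By Lemma 18 and the Riemann–Lebesgue lemma, the information is
$$(1+o(1))\,n\,|\hat k(w_1)\hat k(w_2)|^2\int\phi^2f_0^2/KF_0 .$$
The argument above then applies with $f_0^2/KF_0$ in place of $\mathcal I_{\mathcal H_m}$. ■

**Proof of Theorem 12.** On $\mathcal U$ we have $\chi\le f\le CR$ on $I$ and $\beta(t)\le2(1-\chi)^t$. Condition (1) follows from $\|\pi\|_\sigma\le R$ by Fubini's theorem. So $\mathcal U\subset\mathcal P(\sigma,R,M)$ for some $M$.

The set $\mathcal U$ is compact for uniform convergence. Doeblin's condition gives $\|f-f'\|_\infty\le C\|\pi-\pi'\|_\infty$ on $\mathcal U$. Every sequence in $\mathcal U$ therefore has a subsequence along which $F$ converges in $L^1$ to the pair density of an element of $\mathcal U$. Applying Theorem 10 to a sequence of nearly worst chains gives
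$$\limsup_nn^\gamma\sup_{\mathcal U}E\|\hat\pi_n-\pi\|^2\le\sup_{\mathcal U}\mathcal C .$$

Conversely, let $\pi\in\mathcal U$. Mix it with a small proportion of the uniform kernel, approximate the result in $H^\sigma(Q)$ by a smooth function $u$, and replace $u$ by $u-\int_Iu(\cdot,y)dy+1$. This produces smooth $\pi_l\in\mathcal U$ with
$$\min_Q\pi_l>\chi,\qquad\|\pi_l\|_\sigma<R,\qquad\|\pi_l-\pi\|_\sigma\to0 .$$
Each $\pi_l$ is regular. The perturbations of $\pi_l$ in the proof of Theorem 8 belong to $\mathcal U$ with prior probability tending to one. The lower limit of the normalized minimax risk over $\mathcal U$ is thus at least $\mathcal C(\pi_l)$ for every $l$.

It remains to show that $\liminf_lV(\pi_l)\ge V(\pi)$. Let $p_\pi(o,z)$ be the joint density of $(X_{-m},Y_{-m+1},\dots,Y_{-1},Y_2,\dots,Y_m,X_{m+1})$ and $\mathbf X_0$. By the Markov property,
$$\pi(z)^2\,\mathcal I^\pi_{\mathcal H_m}(z)=\int\frac{p_\pi(o,z)^2}{K[p_\pi(o,\cdot)](z)}\,do .$$
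For fixed $m$, $p_{\pi_l}=(1+o(1))p_\pi$ uniformly. Hence
$$\mathcal I^{\pi_l}\le\mathcal I^{\pi_l}_{\mathcal H_m}\le(1+o(1))\,\mathcal I^\pi_{\mathcal H_m},$$
and $\liminf_lV(\pi_l)\ge\int_Q1/\mathcal I^\pi_{\mathcal H_m}$. The bound (12) holds for $\pi$, because $\pi$ is bounded above and below on $Q$. By Lemma 13(ii), the last integral increases to $V(\pi)$. ■
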